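\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Euclidean random matching in 2D for general measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the quadratic cost of matching two samples of $N$ random points
in the plane. Benedetto and Caglioti conjectured that, for a smooth
positive density on a regular domain $\Lambda$, the expected cost is
asymptotic to $|\Lambda|\log N/2\pi$, and proved the estimate from above
on the square. Ambrosio, Goldman and Trevisan proved the conjecture for
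H\"older densities bounded away from zero on Lipschitz domains.

Here we characterize all the compactly supported measures which obey this
law: it holds if and only if it holds for the trace of a regularized
Green function. The estimate from below holds for every measure.

In particular, the law is valid for measurable densities with
$\rho\in L^p$, $1/\rho\in L^q$ and $1/p+1/q\le1$ on John domains, for all
log-concave densities with bounded support, and for uniform densities on
domains with H\"older boundary of exponent larger than $1/2$. Both
thresholds are sharp.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a probability measure on $\R^2$ with finite second moment,
and let $x_1,\dots,x_N,y_1,\dots,y_N$ be independent points with law
$\mu$. The quadratic cost of their optimal matching is
$$
C_N=\min_\pi\sum_{i=1}^N|x_i-y_{\pi_i}|^2=N\,W_2^2(X^N,Y^N).
$$
Here $\pi$ runs over the permutations, $X^N=\frac1N\sum_i\delta_{x_i}$
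and $Y^N=\frac1N\sum_i\delta_{y_i}$ are the empirical measures, and
$W_2^2(\nu_1,\nu_2)$ is the least mean value of $|x-y|^2$ over the
couplings of $\nu_1$ and $\nu_2$.

For the uniform measure on $Q=[0,1]^2$, the expected cost is of order
$\log N$ \cite{AKT}. The constant $1/2\pi$ was predicted by Caracciolo et
al.\ \cite{CLPS,CS} from a linearization of the Monge--Amp\`ere equation,
and was established by Ambrosio, Stra and Trevisan \cite{AST}. Benedetto
and Caglioti \cite{BC} then conjectured that, for a smooth positive
density on a regular bounded domain $\Lambda$,
\begin{equation}\label{law}
\E[C_N]\sim|\Lambda|\frac{\log N}{2\pi},\qquad
\E[W_2^2(X^N,\mu)]\sim|\Lambda|\frac{\log N}{4\pi N}.
\end{equation}
Their main theorem gives the two estimates from above when $\Lambda=Q$
and the density is Lipschitz and strictly positive. Ambrosio, Goldman and
Trevisan \cite{AGT} proved \eqref{law} for H\"older densities, bounded
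away from zero, on Lipschitz domains. They list less regular densities
and domains among their open problems, noting that some condition is
needed.

Later work has refined \eqref{law} for regular data. On the torus, the
remainder in $N\E[W_2^2(X^N,\mu)]$ was bounded by $O(\log\log N)$ in
\cite{GHO}, and Xu \cite{Xu} has recently obtained the constant term for
smooth positive densities. Some special densities which are not bounded
below have also been studied: see \cite{CP} for the Gaussian, and
\cite{Zh} for Jacobi measures with their intrinsic distance.

\medskip
In this paper we determine the exact range of validity of \eqref{law}
among compactly supported measures. The formal argument of
\cite[Section 3]{BC} identifies the cost with the trace of the Green
function of $-\nabla\cdot(\rho\nabla)$, cut off by the heat kernel at time
$1/N$. We define a version $T(t)$ of this trace for any compactly
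supported $\mu$, and prove that
$$
\tfrac12\E[C_N]\le N\,\E[W_2^2(X^N,\mu)]\le(1+\delta)\,T(1/N)+c
$$
for all $N$ and $\delta>0$, where $c$ depends only on $\delta$ and on the
diameter of the support. We also prove a converse estimate. Together they
show that \eqref{law} is equivalent to the corresponding asymptotics of
$T$, which is a deterministic and linear question. The proofs in
\cite{BC,AGT} map small squares to the uniform case by almost isometric
maps, and this is where they need regularity of the density. We do not
reduce to the uniform case.

The results are stated in Section \ref{s:results}. Section
\ref{s:linear} collects some properties of the linearized problem, and
Sections \ref{s:above} and \ref{s:below} contain the estimates from above
and from below. In Section \ref{s:rough} we verify the criterion for
irregular densities and domains, and in Section \ref{s:counter} we show
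that the resulting exponents are optimal.

\medskip
We only treat the exponent $2$ in dimension $2$. For the other exponents,
the leading constant on the flat torus has been found in \cite{AGGT}. For
the exponent $1$, Talagrand \cite{Ta} showed that no measure on the square
has a cost of larger order than the uniform one. In dimension larger than
twice the exponent, general measures are treated in \cite{BB} (see also
\cite{Xu}). In these last two situations, moving the typical excess of
$\sqrt N$ points over a distance of order one has negligible cost. In our
case it does not, so the answer depends on how well connected the measure
is.

\section{Some results for general measures}\label{s:results}

We denote by $\rho$ the density of the absolutely continuous part of
$\mu$, and we set $S=\{\rho>0\}$. For $0<t\le1$ let
$G_t(x)=(4\pi t)^{-1}e^{-|x|^2/4t}$, and write $f^t=G_t*f$ for a function
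or a measure $f$. Define
$$
a_t=\mu^t+t,\qquad
\langle f,g\rangle_t=\int_{\R^2}\nabla f\cdot\nabla g\;a_t\de x,\qquad
\|f\|_t^2=\langle f,f\rangle_t .
$$
If $\mu$ has compact support, let $\phi_z$ be the solution of finite
energy of
\begin{equation}\label{green}
\nabla\cdot(a_t\nabla\phi_z)=-(\delta_z^t-\mu^t)\quad\text{in }\R^2
\end{equation}
(see Section \ref{s:linear}), and set
$$
T(t)=\int\|\phi_z\|_t^2\,\mu(\de z),\qquad
e(\mu)=\limsup_{t\to0}\frac{T(t)}{\log(1/t)}-\frac{|S|}{4\pi}.
$$
In a sheet of conductivity $a_t$, the number $2T(t)$ is the mean effective
resistance between two Gaussian electrodes centered at independent points
of law $\mu$.

\begin{theorem}\label{t:main}
Let $\mu$ be any compactly supported probability measure on $\R^2$. Then
$e(\mu)\in[0,+\infty]$ and
\begin{equation}\label{chain}
\begin{split}
\frac{|S|}{4\pi}+\frac{e(\mu)}6
&\le\limsup_{N\to\infty}\frac{\E[C_N]}{2\log N}\\
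&\le\limsup_{N\to\infty}\frac{N\,\E[W_2^2(X^N,\mu)]}{\log N}
\le\frac{|S|}{4\pi}+e(\mu).
\end{split}
\end{equation}
In particular, $\E[C_N]=O(\log N)$ if and only if $T(t)=O(\log(1/t))$.
Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $\E[C_N]/\log N\to|S|/2\pi$ as $N\to\infty$;
\item[(ii)] $N\,\E[W_2^2(X^N,\mu)]/\log N\to|S|/4\pi$ as $N\to\infty$;
\item[(iii)] $T(t)/\log(1/t)\to|S|/4\pi$ as $t\to0$;
\item[(iv)] $e(\mu)=0$.
\end{enumerate}
\end{theorem}

We next give explicit conditions. Let $\Lambda$ be a bounded connected
open set, let $z_0\in\Lambda$, and let $d(x)$ be the distance from $x$ to
$\partial\Lambda$. We say that $\Lambda$ is a \emph{John domain} if there
is $\ell>0$ such that for each $z\in\Lambda$ there is a $1$-Lipschitz curve
$\gamma:[0,\ell]\to\Lambda$ with
\begin{equation}\label{john}
\gamma(0)=z,\qquad\gamma(\ell)=z_0,\qquad d(\gamma(s))\ge\kappa s,
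\quad\text{where }\kappa=d(z_0)/\ell\le1.
\end{equation}
Lipschitz domains and the von Koch snowflake are examples. For any
$\Lambda$, the \emph{quasi-hyperbolic distance} $k_\Lambda(z)$ from $z$ to
$z_0$ is the infimum of $\int_\gamma d^{-1}\de s$ over the curves which
join them in $\Lambda$. We call two functions \emph{comparable} if their
ratio lies between two positive constants.

\begin{theorem}\label{t:rough}
Let $\mu=\rho\de x$ be a probability measure on $\Lambda$, with $\rho$
measurable and positive. Both relations in \eqref{law} hold in each of the
following cases.
\begin{enumerate}
\item[(a)] $\Lambda$ is a John domain, $\rho\in L^p(\Lambda)$ and
$1/\rho\in L^q(\Lambda)$, with $p,q\in[1,\infty]$ and $1/p+1/q\le1$.
\item[(b)] $\Lambda$ is a John domain and $\rho$ is comparable to
$d^\beta$ for some $\beta\ge0$.
\item[(c)] $\Lambda$ is convex and $\rho$ is comparable to a positive
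function with convex superlevel sets. This includes all log-concave
densities with bounded support.
\item[(d)] $\inf_\Lambda\rho>0$ and $\int k_\Lambda\de\mu<\infty$. This
includes all densities comparable to $1$ on domains which are locally
subgraphs of $C^{0,\alpha}$ functions with $\alpha>1/2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:sharp}
\begin{enumerate}
\item If $p\in[1,\infty]$, $q>0$ and $1/p+1/q>1$, there is a positive
density on $Q$ with $\rho\in L^p$, $1/\rho\in L^q$ and
$\limsup_N\E[C_N]/\log N=+\infty$.
\item There is a bounded domain of class $C^{0,1/2}$ for whose uniform
measure both relations in \eqref{law} fail.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (a) with $p=1$, $q=\infty$ covers every density bounded away from
zero on a Lipschitz domain. It thus contains \cite[Theorem 1]{BC} and the
form of \eqref{law} proved in \cite{AGT}. Vanishing densities are
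discussed in \cite[Remark 2]{BC}, where connectedness of the support is
singled out as the relevant condition. Theorem \ref{t:rough} confirms the
law for many such densities, while Theorem \ref{t:sharp} shows that
connectedness is not enough, even for uniform measures.
\end{remark}

\begin{remark}
The condition $\alpha>1/2$ is the one under which Netrusov and Safarov
\cite{NS} proved Weyl's law for the Neumann Laplacian in the plane. The
domain in Theorem \ref{t:sharp} is inspired by their example of a graph
with teeth at all scales. See also Remark \ref{r:weyl}.
\end{remark}

\begin{remark}
When $0<e(\mu)<\infty$, \eqref{chain} determines the excess cost only
within a factor $6$. We do not claim an exact constant in that case.
\end{remark}

\section{The linearized problem}\label{s:linear}

In this section and in the next one, the support of $\mu$ has diameter at
most $L$, with $L\ge1$, and $c$ denotes absolute constants.

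Let $\mathcal H$ be the space of the functions
$f\in H^1_{\rm loc}(\R^2)$ with $\nabla f\in L^2$, modulo constants. Since
$t\le a_t\le t+1/(4\pi t)$, it is a Hilbert space for
$\langle\cdot,\cdot\rangle_t$. By the Poincar\'e inequality its elements
have bounded mean oscillation, so $f^t$ is well defined and smooth, with
$\nabla f^t=G_t*\nabla f$.

\begin{lemma}\label{l:smooth}
Let $\|f\|_t\le1$ and $u=f^t$. Then, for all $x\in\R^2$ and $r>0$,
\begin{gather}
\int|\nabla u|^2\de\mu\le1,\label{energy}\\
\|\nabla u\|_\infty\le c\,t^{-1},\qquad
\|\nabla^2u\|_\infty\le c\,t^{-3/2},\label{crude}\\
|\nabla u(x)|^2\,\mu(B(x,r))\le e^{r^2/2t}.\label{local}
\end{gather}
\end{lemma}

\begin{proof}
Jensen's inequality gives $|\nabla u|^2\le(|\nabla f|^2)^t$, whence
\eqref{energy}. For \eqref{crude}, use the Cauchy--Schwarz inequality with
$\|\nabla f\|_{L^2}\le t^{-1/2}$, $\|G_t\|_{L^2}\le ct^{-1/2}$ and
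$\|\nabla G_t\|_{L^2}\le ct^{-1}$. Finally, suppose that
$m=\mu(B(x,r))>0$. Two applications of the Cauchy--Schwarz inequality give
$$
|\nabla u(x)|^2\le\int\frac{G_t(x-y)^2}{\mu^t(y)}\de y,\qquad
\frac1{\mu^t(y)}\le\frac1{m^2}\int_{B(x,r)}\frac{\mu(\de x')}{G_t(x'-y)}.
$$
Since $\int G_t(x-y)^2/G_t(x'-y)\de y=e^{|x-x'|^2/2t}$, we obtain
\eqref{local}.
\end{proof}

By \eqref{crude} and the Riesz theorem, for each compactly supported
probability measure $\nu$ there is a unique $\phi_\nu\in\mathcal H$ with
\begin{equation}\label{riesz}
\langle\phi_\nu,f\rangle_t=\int f^t\de(\nu-\mu)
\qquad\text{for all }f\in\mathcal H.
\end{equation}
For $\nu=\delta_z$ this is the weak form of \eqref{green}, and defines
$\phi_z$. The map $z\mapsto\phi_z$ is Lipschitz, and
\begin{equation}\label{basic}
\phi_\nu=\int\phi_z\,\nu(\de z),\qquad\phi_\mu=0,\qquad
\|\phi_z\|_t\le cL/t\quad\text{for }z\in\operatorname{supp}\mu .
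\end{equation}
Thus $T(t)$ is the variance of $\phi_z$ under $\mu$. In particular, for
every compactly supported probability measure $\sigma$,
\begin{equation}\label{Tup}
T(t)\le\int\|\phi_z-\phi_\sigma\|_t^2\,\mu(\de z)
=\int\sup_{\|f\|_t\le1}\Big|f^t(z)-\int f^t\de\sigma\Big|^2\mu(\de z).
\end{equation}
In the opposite direction, let finitely many $f_I\in\mathcal H$ and
$e_I>0$ satisfy $\|\sum\alpha_If_I\|_t^2\le\sum\alpha_I^2e_I$ for all real
$\alpha_I$. Choosing $\alpha_I=\langle\phi_z,f_I\rangle_t/e_I$, we find
$\sum\langle\phi_z,f_I\rangle_t^2/e_I\le\|\phi_z\|_t^2$. Hence
\begin{equation}\label{Tlow}
T(t)\ge\sum_I\frac{\Var_\mu(f_I^t)}{e_I}.
\end{equation}

\section{Estimate from above}\label{s:above}

\begin{theorem}\label{t:above}
For every $\delta\in(0,1)$ there is a constant $c_\delta$ such that, for
every probability measure $\mu$ whose support has diameter at most $L$
$(L\ge1)$, every $N\ge1$ and every $0<t\le1/N$,
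$$
\tfrac12\E[C_N]\le N\,\E[W_2^2(X^N,\mu)]\le(1+\delta)T(t)+c_\delta L^4 .
$$
\end{theorem}

Linearization is accurate when the relative fluctuations of the density
are small. Smoothing at a fixed scale does not achieve this where $\mu$ is
small. We therefore first average the sample over pieces of equal mass,
which we obtain from a space-filling curve, a classical tool in Euclidean
optimization \cite{PB}.

\begin{lemma}\label{l:pieces}
For every integer $M\ge1$ we can write $\mu=\frac1M\sum_{k=1}^M\mu_k$,
where the $\mu_k$ are probability measures whose supports have diameters
$d_k$ with $\sum_kd_k^2\le cL^2$.
\end{lemma}

\begin{proof}
The Hilbert curve $\gamma$ maps $[0,1]$ onto a square of side $L$
containing the support, and $|\gamma(s)-\gamma(s')|^2\le cL^2|s-s'|$. The
map $x\mapsto\min\gamma^{-1}(x)$ is a Borel right inverse of $\gamma$. Let
$q:[0,1]\to[0,1]$ be the non-decreasing quantile function of the image of
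$\mu$ under this map. Then $\gamma\circ q$ sends the Lebesgue measure to
$\mu$. Let $\mu_k$ be the image under $\gamma\circ q$ of the uniform law on
$[\frac{k-1}M,\frac kM]$. We have
$d_k^2\le cL^2\big(q(\frac kM)-q(\frac{k-1}M)\big)$, and the sum
telescopes.
\end{proof}

The second lemma compares $W_2$ with the linearized energy. It adapts the
duality argument with a change of time in \cite{Le} (see also
\cite{AST,Pe}) to the weight $a_t$. Let $\theta(s)=s$ on $[0,1-\delta]$
and $\theta(s)=1-(1-s)^2/\delta$ on $[1-\delta,1]$, and define
$$
\Phi(\xi)=\int_0^1\frac{\theta'(s)^2}{1+\theta(s)\xi}\de s,\qquad\xi\ge-1.
$$
This function is continuous and decreasing, with $\Phi(0)=1+\delta/3$ and
$\Phi(-1)=4+\log(1/\delta)$. So there is $b=b(\delta)\ge1$ such that
\begin{equation}\label{Phi}
\Phi(\xi)\le1+\delta+b\,\xi_-^2,\qquad\text{where }\xi_-=\max(-\xi,0).
\end{equation}

\begin{lemma}\label{l:dual}
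Let $\nu$ be a probability measure on $\operatorname{supp}\mu$, and let
$\xi=(\nu^t-\mu^t)/a_t$. Then
$$
W_2(\nu,\mu)\le\mathcal I(\nu)^{1/2}+cL^2\sqrt t,\qquad\text{where}\quad
\mathcal I(\nu)=\int|\nabla\phi_\nu|^2\,\Phi(\xi)\,a_t\de x .
$$
\end{lemma}

\begin{proof}
We may assume that the support lies in $B=\{|x|\le L\}$. Let $\Pi(x)=x$ on
$B$ and $\Pi(x)=(2L-|x|)_+\,x/|x|$ elsewhere. This map is $1$-Lipschitz,
so the images $\tilde\mu,\tilde\nu$ of $\mu^t,\nu^t$ under $\Pi$ satisfy
$W_2(\mu,\tilde\mu)\le2\sqrt t$ and $W_2(\nu,\tilde\nu)\le2\sqrt t$.

By Kantorovich duality \cite[Theorem 5.10]{Vi} there are $2L$-Lipschitz
functions $g_0,g_1$ on $B$ with $g_1(y)-g_0(x)\le|x-y|^2/2$ and
$\frac12W_2^2(\tilde\nu,\tilde\mu)=\int g_1\de\tilde\nu-\int g_0\de\tilde\mu$.
Set
$$
h_0=g_0\circ\Pi,\qquad
h_s(y)=\min_x\Big\{h_0(x)+\frac{|x-y|^2}{2s}\Big\},\quad0<s\le1.
$$
Then $h_1\ge g_1\circ\Pi$. The function $h$ is bounded and Lipschitz, with
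$|\nabla h_s|\le2L$, and it solves
$\partial_sh_s+\frac12|\nabla h_s|^2=0$ almost everywhere
\cite[Section 3.3]{Ev}. The minimum is attained with $|x-y|\le4L$. Hence
$h_s$ is constant for $|y|>6L$, and $\int|\nabla h_s|^2\le cL^4$.

The densities $\sigma_s=\mu^t+\theta(s)(\nu^t-\mu^t)$ satisfy
$\sigma_s+t=a_t(1+\theta\xi)$. By \eqref{riesz}, for almost every $s$,
\begin{align*}
\frac{\de}{\de s}\int h_s\sigma_s
&=\int\Big(\theta'\,\nabla h_s\cdot\nabla\phi_\nu
-\frac{1+\theta\xi}2|\nabla h_s|^2\Big)a_t+\frac t2\int|\nabla h_s|^2\\
&\le\frac12\int\frac{\theta'^2}{1+\theta\xi}|\nabla\phi_\nu|^2a_t+cL^4t .
\end{align*}
Integrating in $s$ gives
$W_2^2(\tilde\nu,\tilde\mu)\le\mathcal I(\nu)+cL^4t$, and the triangle
inequality concludes the proof.
\end{proof}

It remains to decouple $|\nabla\phi_\nu|^2$ from $\xi_-^2$. For a general
measure we have no useful bound on the fourth moment of $\nabla\phi_\nu$.
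The next lemma needs only the second.

\begin{lemma}\label{l:decouple}
Let $(J_i,\zeta_i)_{i=1}^N$ be independent, identically distributed,
bounded and centered variables in $\R^2\times\R$, with $\zeta_i\ge-1$. Let
$\bar J$ and $\bar\zeta$ be their averages. Then
$$
\E\big[|\bar J|^2\bar\zeta_-^2\big]\le
\frac{\E|J_1|^2}N\Big(\frac{3\,\E\zeta_1^2}N+\frac1{N^2}\Big).
$$
\end{lemma}

\begin{proof}
The function $F(s)=s_-^2$ is non-increasing and $F'$ is $2$-Lipschitz. We
have
$$
N^2\,\E[|\bar J|^2F(\bar\zeta)]
=N\,\E[|J_1|^2F(\bar\zeta)]+N(N-1)\,\E[J_1\cdot J_2\,F(\bar\zeta)].
$$
In the first term, $F(\bar\zeta)\le N^{-2}(\sum_{i\ge2}\zeta_i-1)^2$. This
bound is independent of $J_1$ and has mean at most $\E\zeta_1^2/N+N^{-2}$.
In the second term, set $Z=\frac1N\sum_{i\ge3}\zeta_i$. Since the $J_i$
are centered, we can replace $F(\bar\zeta)$ by
$$
F\Big(Z+\frac{\zeta_1+\zeta_2}N\Big)-F\Big(Z+\frac{\zeta_1}N\Big)
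-F\Big(Z+\frac{\zeta_2}N\Big)+F(Z),
$$
whose modulus is at most $2|\zeta_1\zeta_2|/N^2$. So the second term is at
most $2(\E|J_1\zeta_1|)^2\le2\,\E|J_1|^2\,\E\zeta_1^2$.
\end{proof}

Let $M=\lfloor\delta N/4b\rfloor$. We assume that $M\ge1$: otherwise
$N<4b/\delta$, and the trivial bound $W_2^2(X^N,\mu)\le L^2$ suffices. To
generate the sample, draw independent uniform labels
$k_i\in\{1,\dots,M\}$, and then draw $x_i$ from the measure $\mu_{k_i}$ of
Lemma \ref{l:pieces}. Set $\nu=\frac1N\sum_i\mu_{k_i}$.

\subsection*{Estimate of $\E[W_2^2(X^N,\nu)]$}
Coupling each $\delta_{x_i}$ with $\mu_{k_i}$, we get
\begin{equation}\label{up1}
N\,\E[W_2^2(X^N,\nu)]\le\frac NM\sum_kd_k^2\le\frac{cbL^2}\delta .
\end{equation}

\subsection*{Estimate of $\E[\mathcal I(\nu)]$}
For almost every $x$ we can apply Lemma \ref{l:decouple} to
$$
J_i=\nabla\phi_{\mu_{k_i}}(x),\qquad
\zeta_i=\frac{\mu_{k_i}^t(x)-\mu^t(x)}{a_t(x)},
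$$
whose averages are $\nabla\phi_\nu(x)$ and $\xi(x)$. The variable
$\mu^t_{k_1}(x)/a_t(x)$ takes values in $[0,M]$ and has mean at most $1$,
so $\E\zeta_1^2\le M$. We use \eqref{Phi} and integrate against
$a_t\de x$:
\begin{equation}\label{up2}
N\,\E[\mathcal I(\nu)]\le\Big(1+\delta+\frac{4bM}N\Big)
\frac1M\sum_k\|\phi_{\mu_k}\|_t^2\le(1+2\delta)\,T(t).
\end{equation}
The last step follows from \eqref{basic} and Jensen's inequality.

\begin{proof}[Proof of Theorem \ref{t:above}]
By Lemma \ref{l:dual} and the triangle and Young inequalities,
$$
W_2^2(X^N,\mu)\le(1+\delta)\,\mathcal I(\nu)
+\frac c\delta\big(W_2^2(X^N,\nu)+L^4t\big).
$$
The second inequality of the theorem follows from \eqref{up1},
\eqref{up2} and $Nt\le1$, after replacing $\delta$ by $\delta/5$.

For the first we repeat the argument of \cite[Proposition 2.1]{AST}, with
plans instead of maps. Let $\mu(\de x)K_X(x,\de y)$ be an optimal coupling
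of $\mu$ and $X^N$, chosen as a measurable function of the sample
\cite[Corollary 5.22]{Vi}, and let $D_X(x)=\int(y-x)K_X(x,\de y)$. Define
$K_Y$ and $D_Y$ by the same rule. Then
$\int K_X(x,\cdot)\otimes K_Y(x,\cdot)\,\mu(\de x)$ couples $X^N$ and
$Y^N$, with cost
$$
W_2^2(X^N,\mu)+W_2^2(Y^N,\mu)-2\int D_X\cdot D_Y\de\mu .
$$
By independence, the last integral has mean $\int|\E D_X|^2\de\mu\ge0$.
\end{proof}

\begin{remark}\label{r:weyl}
The proof also shows that Weyl's law implies \eqref{law}. Let $\lambda_k$
be the $k$-th min--max value of $\int|\nabla u|^2\de\mu/\Var_\mu(u)$, taken
over the $k$-dimensional spaces of smooth functions on which $\Var_\mu$ is
positive definite. The form
$f\mapsto\frac1M\sum_k\langle\phi_{\mu_k},f\rangle_t^2$ on $\mathcal H$
has rank at most $N$ and is bounded by $\Var_\mu(f^t)$. By \eqref{energy},
its $k$-th eigenvalue is at most $1/\lambda_k$. Its trace is the average
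which appears in \eqref{up2}, so
$$
N\,\E[W_2^2(X^N,\mu)]\le(1+\delta)\sum_{k=1}^N\frac1{\lambda_k}+c_\delta L^4 .
$$
By \eqref{chain}, statements (i)--(iv) hold whenever
$k/\lambda_k\to|S|/4\pi$.
\end{remark}

\section{Estimate from below}\label{s:below}

\begin{theorem}\label{t:below}
Let $\mu$ be a probability measure with finite second moment.
\begin{enumerate}
\item Whether $|S|$ is finite or not,
$$\liminf_{N\to\infty}\frac{\E[C_N]}{2\log N}\ge\frac{|S|}{4\pi}.$$
\item If $\mu$ has compact support, then
$$\limsup_{N\to\infty}\frac{\E[C_N]}{2\log N}\ge
\frac56\,\frac{|S|}{4\pi}+\frac16\limsup_{t\to0}\frac{T(t)}{\log(1/t)}.$$
\end{enumerate}
\end{theorem}

When $|S|=\infty$, the first part gives the divergence expected in
\cite[Remark 1]{BC}. As in \cite{AST,AG}, we test $X^N-Y^N$ against a
random function whose Hessian is small with high probability. Our function
is built from a truncated logarithm at the small scales, and from $\phi_z$
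at the scales larger than $\sqrt t$.

\subsection*{The test function}
Fix $\eps\in(0,1/4)$ and an integer $n\ge1$. Let $A$ be the set of the
points $z$ such that $|z|\le n$, $\rho(z)\ge1/n$ and
\begin{equation}\label{good}
1-\eps\le\frac{\mu(B(z,r))}{\pi r^2\rho(z)}\le1+\eps
\qquad\text{for all }0<r\le1/n,
\end{equation}
from which we remove a Lebesgue null set carrying the singular part of
$\mu$. Then $\mu=\rho\de x$ on $A$, and $|A|\to|S|$ as $n\to\infty$, by
the differentiation theorem for measures. In this section $c$ may depend
on $\mu,\eps,n$, but not on $N$ or $t$.

We prove the two parts together, with the following choices.
\begin{itemize}
\item For (1), let $N\to\infty$, $r_1=1/n$, $v_z=0$ and $T=0$.
\item For (2), let $t\to0$, $N=\lceil t^{-6}\rceil$, $r_1=\sqrt t$,
$v_z=(\phi_z)^t$ and $T=T(t)$. We normalize $v_z$ by $\int v_z\de\mu=0$.
\end{itemize}
In both cases let $r_0=N^{\eps-1/2}$, so that eventually
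$r_0<r_1\le1/n$. Take a smooth non-increasing $\chi$, equal to $1$ on
$[0,1/2]$ and to $0$ on $[1,\infty)$, and define
$$
g(x)=\frac1{2\pi}\int_{r_0}^{r_1}\chi\Big(\frac{|x|}r\Big)\frac{\de r}r,
\qquad\text{so that}\quad g(0)=\frac1{2\pi}\log\frac{r_1}{r_0}.
$$
We have $0\le g\le g(0)$ and $\int g\le1$, and $g$ vanishes for
$|x|\ge r_1$. Its radial derivative at $|x|=s$ is
$(\chi(s/r_0)-\chi(s/r_1))/2\pi s$, and
\begin{equation}\label{g}
|\nabla g(x)|\le\frac{\mathbf 1_{\{|x|<r_1\}}}{2\pi\max(|x|,r_0/2)},\qquad
|\nabla^kg(x)|\le\frac c{(|x|+r_0)^k}\quad(k=2,3).
\end{equation}
Let $w_z(x)=g(x-z)/\rho(z)$ if $z\in A$, and $w_z=0$ otherwise. Finally,
set
$$
u_z=v_z+w_z,\qquad F=\frac1N\sum_{i=1}^N(u_{x_i}-u_{y_i}).
$$

\begin{lemma}\label{l:means}
For $N$ large,
\begin{align}
N\,\E\int F\de(X^N-Y^N)&\ge2\big(T+|A|g(0)\big)-2,\label{gain}\\
N\,\E\int|\nabla F|^2\de\mu&\le2(1+\eps)\big(T+|A|g(0)\big)+c.\label{loss}
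\end{align}
\end{lemma}

\begin{proof}
When we expand the sums, the terms with different indices have mean zero.
The left-hand side of \eqref{gain} is therefore
$2\int\big(u_z(z)-\int u_z\de\mu\big)\mu(\de z)$. By \eqref{riesz}, $v_z$
contributes $2T$. The contribution of $w_z$ is
$$
2|A|g(0)-2\int\!\!\int_Ag(x-z)\de z\,\mu(\de x)\ge2|A|g(0)-2 .
$$

The left-hand side of \eqref{loss} is at most
$2\iint|\nabla u_z|^2\de\mu\,\mu(\de z)$. By \eqref{energy},
$\iint|\nabla v_z|^2\de\mu\,\mu(\de z)\le T$. The first bound in \eqref{g}
is a function whose superlevel sets are discs centered at the origin, of
radius at most $1/n$. So \eqref{good} gives, for $z\in A$,
$$
\int|\nabla w_z|^2\de\mu\le(1+\eps)\frac{g(0)+1}{\rho(z)},\qquad
\int|\nabla w_z|\de\mu\le2r_1 .
$$
The first of these bounds integrates to $(1+\eps)|A|(g(0)+1)$.

There remains the mixed term, in case (2). If $z\in A$ and
$|x-z|<\sqrt t$, then $\mu(B(x,2\sqrt t))\ge t/c$ by \eqref{good}. Hence
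$|\nabla v_z(x)|\le c\|\phi_z\|_t/\sqrt t$ by \eqref{local}, and
$$
2\iint|\nabla v_z||\nabla w_z|\de\mu\,\mu(\de z)
\le c\int\|\phi_z\|_t\,\mu(\de z)\le c\sqrt T\le\eps T+c.\qedhere
$$
\end{proof}

\begin{lemma}\label{l:hess}
For $N$ large, $\mathbb P(\|\nabla^2F\|_\infty>\eps)\le cN^{-2}$.
\end{lemma}

\begin{proof}
Write $F=F_v+F_w$, according to $u_z=v_z+w_z$. In case (2), the vectors
$\phi_{x_i}-\phi_{y_i}\in\mathcal H$ are independent and symmetric, with
norm at most $c/t$. By \eqref{crude} and the Khintchine--Kahane inequality,
$$
\E\|\nabla^2F_v\|_\infty^{24}\le c\,(t^{-5/2}N^{-1/2})^{24}\le cN^{-2}.
$$
So $\|\nabla^2F_v\|_\infty\le\eps/2$ outside an event of probability at
most $cN^{-2}$.

At a fixed point $x$, each entry of $\nabla^2F_w(x)$ is a sum of
independent centered variables. By \eqref{g} they are bounded by
$c/(Nr_0^2)=cN^{-2\eps}$, and the sum of their variances is at most
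$$
\frac2N\int_A\frac{|\nabla^2g(x-z)|^2}{\rho(z)}\de z\le cN^{-2\eps}.
$$
Bernstein's inequality gives
$\mathbb P(|\nabla^2F_w(x)|>\eps/4)\le c\exp(-N^{2\eps}/c)$. Moreover $F_w$
vanishes outside $B(0,n+1)$, and $|\nabla^3F_w|\le cN^{3/2}$. A union bound
over a grid of mesh $N^{-2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:below}]
Let $W=W_2(X^N,Y^N)$ and $W'=W_2(\mu,Y^N)$. Since $W_2^2(\cdot,Y^N)$ is
convex and $\E X^N=\mu$, we have $\E W'^2\le\E W^2$.

Suppose that $\|\nabla^2F\|_\infty\le\eps$. Integrating Taylor's formula
against an optimal coupling, and then using that $\nabla F$ is
$\eps$-Lipschitz, we get
\begin{align*}
2\int F\de(X^N-Y^N)&\le2\|\nabla F\|_{L^2(Y^N)}W+\eps W^2\\
&\le2\big(\|\nabla F\|_{L^2(\mu)}+\eps W'\big)W+\eps W^2\\
&\le\|\nabla F\|^2_{L^2(\mu)}+(1+2\eps)W^2+\eps W'^2 .
\end{align*}
On the complementary event, the left-hand side is at most $cN$. Indeed
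$|w_z|\le c\log N$, and in case (2) $|v_z|\le ct^{-2}$ on the support of
$\mu$, by \eqref{crude} and \eqref{basic}. We take expectations, multiply
by $N$ and apply Lemmas \ref{l:means} and \ref{l:hess}:
$$
(1+3\eps)\,\E[C_N]\ge2(1-\eps)\big(T+|A|g(0)\big)-c .
$$
In case (1), $4\pi g(0)\sim(1-2\eps)\log N$. In case (2),
$4\pi g(0)\sim(5/6-2\eps)\log N$ and $\log N\sim6\log(1/t)$. We divide by
$2\log N$ and pass to the limit, and then let $n\to\infty$ and $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Theorem \ref{t:above} with $N=\lfloor1/t\rfloor$ and Theorem
\ref{t:below}(1) give $\liminf_{t\to0}T(t)/\log(1/t)\ge|S|/4\pi$. Hence
$e(\mu)\ge0$, and (iii) is equivalent to (iv). The first inequality in
\eqref{chain} is Theorem \ref{t:below}(2), and the other two follow from
Theorem \ref{t:above} with $t=1/N$. By \eqref{chain}, each of (i) and (ii)
implies (iv). Conversely, (iv) gives the upper limits in (i) and (ii) by
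\eqref{chain}. The lower limits follow from Theorem \ref{t:below}(1) and
the first inequality of Theorem \ref{t:above}.
\end{proof}

\section{Irregular densities and domains}\label{s:rough}

Here we prove Theorem \ref{t:rough}. Constants $c$ may depend on $\Lambda$
and $\rho$. We write $u_B$ for the Lebesgue average of $u$ on $B$, and we
set $B_z=B(z,d(z)/2)$. Throughout, $u=f^t$ with $\|f\|_t\le1$, so that
$\int|\nabla u|^2\rho\le1$. Let $R(z)$ be the supremum of
$|u(z)-u_{B_{z_0}}|$ over these functions. By \eqref{Tup},
\begin{equation}\label{TR}
T(t)\le\int_\Lambda R^2\de\mu .
\end{equation}
For $U\subset\Lambda$ define
$$
I(z,U)=\int_{U\setminus B(z,\sqrt t)}\frac{\de x}{|x-z|^2\rho(x)},\qquad
\eta(z)=\Big(\frac t{\mu(B(z,\sqrt t))}\Big)^{1/2}.
$$

\begin{lemma}\label{l:pot}
We have $\int\eta^2\de\mu\le c$ and
\begin{equation}\label{pot}
\int_U\frac{|\nabla u(x)|}{|x-z|}\de x\le I(z,U)^{1/2}+c\,\eta(z).
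\end{equation}
If $E\subset U$, $\rho\in L^p(U)$ and $1/\rho\in L^q(U)$ with
$1/p+1/q\le1$, then
\begin{equation}\label{conv}
\int_EI(z,U)\,\mu(\de z)=(\pi|E|+o(1))\log(1/t)\qquad\text{as }t\to0.
\end{equation}
\end{lemma}

\begin{proof}
Cover $\Lambda$ by at most $c/t$ squares of side $\sqrt t/2$. Each of them
contributes at most $t$ to $\int\eta^2\de\mu$. For \eqref{pot}, use the
Cauchy--Schwarz inequality outside $B(z,\sqrt t)$, and \eqref{local} with
$r=2\sqrt t$ inside. The left-hand side of \eqref{conv} equals
$$
\int_{|h|\ge\sqrt t}\frac{\omega(h)}{|h|^2}\de h,\qquad
\omega(h)=\int_E\rho(z)\,\frac{\mathbf 1_U}\rho(z+h)\de z .
$$
As $U$ is bounded, we may assume that $1/p+1/q=1$. Then $\omega$ is the
convolution of two compactly supported functions in conjugate Lebesgue
spaces. It is therefore continuous with compact support, and
$\omega(0)=|E|$.
\end{proof}

\subsection*{Estimate in the interior}
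Let $K\subset\Lambda$ be compact. Choose a connected Lipschitz open set $U$
which contains $K\cup\overline{B_{z_0}}$ and whose closure lies in
$\Lambda$. In all four cases \eqref{conv} applies to $U$, because in (b),
(c) and (d) the density is bounded below on compact subsets of $\Lambda$.
(For (c), note that each point is interior to a triangle with vertices in
$\Lambda$.) Integration along rays gives
\begin{equation}\label{ball}
|u(z)-u_{B(z,r)}|\le\frac1{2\pi}\int_{B(z,r)}\frac{|\nabla u(x)|}{|x-z|}\de x .
\end{equation}
Take $z\in K$ and $r=\operatorname{dist}(K,\partial U)$. By the Poincar\'e
inequality in $L^1(U)$,
$$
|u_{B(z,r)}-u_{B_{z_0}}|\le c_K\int_U|\nabla u|
\le c_K\Big(\int_U\frac1\rho\Big)^{1/2}=:c_K'.
$$
Thus $R(z)\le\frac1{2\pi}I(z,U)^{1/2}+c\,\eta(z)+c'_K$ on $K$, and Lemma
\ref{l:pot} gives
\begin{equation}\label{inner}
\int_KR^2\de\mu\le\Big(\frac{|K|}{4\pi}+o(1)\Big)\log(1/t).
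\end{equation}

\subsection*{Estimate near the boundary}
We claim that, with $c$ independent of $K$,
\begin{equation}\label{outer}
\int_{\Lambda\setminus K}R^2\de\mu\le
\big(c|\Lambda\setminus K|+c\mu(\Lambda\setminus K)+o(1)\big)\log(1/t).
\end{equation}

In cases (a), (b) and (c) we use the classical potential estimate for John
domains (see \cite{Ha}), whose proof we recall. Let $\gamma$ be as in
\eqref{john}. In case (c) we take $\ell=\operatorname{diam}\Lambda$ and
$\gamma(s)=z+s(z_0-z)/\ell$, which is admissible since $d$ is concave. Let
$D_s=B(\gamma(s),\kappa s/2)$ and $\Gamma_z=\bigcup_sD_s$. Then
$D_\ell=B_{z_0}$ and $|\frac{\de}{\de s}u_{D_s}|\le2\,|\nabla u|_{D_s}$.
Moreover $x\in D_s$ implies $s\ge|x-z|/2$. Integrating in $s$, we obtain
$$
|u(z)-u_{B_{z_0}}|\le c\int_{\Gamma_z}\frac{|\nabla u(x)|}{|x-z|}\de x,
\qquad\text{so}\quad R(z)^2\le c\,I(z,\Gamma_z)+c\,\eta(z)^2 .
$$
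In case (a), \eqref{outer} now follows from \eqref{conv} with
$E=\Lambda\setminus K$ and $U=\Lambda$.

In cases (b) and (c) we have $\rho\ge\min(1,\rho(z))/c$ on $\Gamma_z$. For
(b), this holds because $d(z)\le d(\gamma(s))+s\le2d(\gamma(s))/\kappa$, so
that $d\ge\kappa d(z)/4$ on $D_s$. For (c), it holds because $\Gamma_z$
lies in the convex hull of $z$ and $B_{z_0}$. Hence
$I(z,\Gamma_z)\le c(1+1/\rho(z))\log(1/t)$ for small $t$, which gives
\eqref{outer}.

In case (d) we use a chain argument, as in \cite{Jo}. Consider a sequence
$z=\zeta_0,\dots,\zeta_m=z_0$ with
$|\zeta_{i+1}-\zeta_i|\le d(\zeta_i)/4$ and with $m$ minimal. A curve which
starts at $\zeta$ and leaves $B(\zeta,d(\zeta)/4)$ has quasi-hyperbolic
length at least $1/5$, so $m\le2+5k_\Lambda(z)$.

The discs $B_{\zeta_i}$ have bounded overlap. Indeed, the centers of those
which contain a point $x$ lie in $B(x,d(x))$, and by minimality any two of
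them with non-consecutive indices are at distance at least $d(x)/6$. Two
consecutive discs have comparable radii, and both contain
$B(\zeta_{i+1},d(\zeta_i)/4)$. The Poincar\'e inequality then gives
$$
|u_{B_z}-u_{B_{z_0}}|\le c\sum_{i=0}^m\|\nabla u\|_{L^2(B_{\zeta_i})}
\le c\sqrt{m+1}\,\|\nabla u\|_{L^2(\Lambda)}\le c\sqrt{1+k_\Lambda(z)} .
$$
Together with \eqref{ball} and \eqref{pot}, this yields
$R(z)^2\le c\big(I(z,\Lambda)+\eta(z)^2+1+k_\Lambda(z)\big)$. So
\eqref{outer} follows from \eqref{conv} with $p=1$ and $q=\infty$.

\begin{proof}[Proof of Theorem \ref{t:rough}]
We insert \eqref{inner} and \eqref{outer} in \eqref{TR} and let $K$
increase to $\Lambda$. This gives $e(\mu)\le0$, and Theorem \ref{t:main}
applies.

It remains to check the last assertion in (d), where we may assume that
$\alpha<1$. In a boundary chart, a point at vertical distance $s$ below the
graph has $d\ge s^{1/\alpha}/c$. Moving vertically down to a fixed compact
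subset of $\Lambda$, we find $k_\Lambda\le c\,s^{1-1/\alpha}$. This is
integrable for $\alpha>1/2$.
\end{proof}

\section{Two counterexamples}\label{s:counter}

We prove Theorem \ref{t:sharp}. By Theorem \ref{t:main}, it is enough to
obtain $e(\mu)=\infty$ in the first part and $e(\mu)>0$ in the second.

\subsection{An irregular density}
Choose $a\in[0,2/p)$, or $a=0$ if $p=\infty$, and $b\in(0,2/q)$, with
$a+b>2$. For $j\ge1$ let $z_j=(2^{-j},1/2)$ and $r_j=2^{-j}/100$. The discs
$B(z_j,5r_j)$ are disjoint and contained in $Q$. Up to normalization, let
$\rho$ be equal to $r_j^{-a}$ on $B(z_j,r_j)$, to $r_j^b$ on
$B(z_j,5r_j)\setminus B(z_j,r_j)$, and to $1$ in the rest of $Q$. Then
$\rho\in L^p$ and $1/\rho\in L^q$.

Take $j$ large, $r=r_j$ and $t=r^{b+3}$, so that $\sqrt t\ll r$. Let $f$ be
equal to $1$ on $B(z_j,2r)$ and to $0$ outside $B(z_j,4r)$, with
$0\le f\le1$ and $|\nabla f|\le1/r$. On the support of $\nabla f$,
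$$
a_t\le cr^b+(4\pi t)^{-1}e^{-r^2/4t}+t\le cr^b,
$$
so $\|f\|_t^2\le cr^b$. Moreover $f^t\ge3/4$ on $B(z_j,r)$ and $f^t\le1/4$
outside $B(z_j,5r)$, so $\Var_\mu(f^t)\ge r^{2-a}/c$. By \eqref{Tlow},
$T(t)\ge r^{2-a-b}/c$. This is a negative power of $t$, hence
$e(\mu)=\infty$.\qed

\subsection{An irregular domain}
Let $P\ge1$ be a large number. Here $c$ denotes absolute constants. Set
$\ell_j=100^{-2j}$, $h_j=P\sqrt{\ell_j}$ and
$\tau(s)=\operatorname{dist}(s,\mathbb Z)$, and define
$$
H(s)=\mathbf 1_{[0,1]}(s)\sum_{j\ge1}h_j\,\tau(s/\ell_j),\qquad
\Lambda=\{(s,y):-1<s<2,\ -1<y<H(s)\}.
$$
Since $\sum_jh_j\min(1,r/\ell_j)\le cP\sqrt r$, the domain is of class
$C^{0,1/2}$. Its area is $3+P/396$, which lies between $P/396$ and $4P$.
Let $\mu$ be its uniform measure.

The intervals of generation $j$ are the $1/\ell_j$ intervals
$I=[s_I,s_I+\ell_j]\subset[0,1]$ with $s_I\in\ell_j\mathbb Z$. Above such
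an interval we use the coordinates $s'=(s-s_I)/\ell_j$ and
$y'=(y-H(s_I))/h_j$. The terms of $H$ of index less than $j$ vary on $I$ by
at most $h_j/99$ in total, and those of index larger than $j$ add up to at
most $h_j/198$. So the graph of $H$ over $I$ satisfies
$|y'-\tau(s')|\le0.02$.

Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. The first is
supported in $(0,1)$ and equal to $1$ on $[0.1,0.9]$. The second is
supported in $(0.2,1)$ and equal to $1$ on $[0.3,0.9]$. Let
$f_I=\chi_1(s')\chi_2(y')$. This function equals $1$ for
$(s',y')\in[0.4,0.6]\times[0.3,0.35]$, a rectangle contained in $\Lambda$,
and its support has $\mu$-measure less than $1/2$. Thus
\begin{equation}\label{var}
\Var_\mu(f_I)\ge\frac{\ell_jh_j}{c|\Lambda|}\ge\frac{|I|^{3/2}}c .
\end{equation}
On $\Lambda\cap\operatorname{supp}f_I$ we have $\tau(s')>0.18$. There
$\chi_1(s')$ is locally constant, so $|\nabla f_I|\le c/h_j$, and also
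$H(s)-h_j<y<H(s)$.

Given finitely many real numbers $\alpha_I$, let $F_j$ be the sum of the
$\alpha_I\nabla f_I$ of generation $j$. Let $m_j(s)=|\alpha_I|/\sqrt{h_j}$
for $s$ in the interval $I$ of that generation. In $\Lambda$, the field
$F_j$ is bounded by $c\,m_j/\sqrt{h_j}$ and vanishes outside a layer of
vertical thickness $h_j$. Therefore
$$
\int_\Lambda|F_i||F_j|\le c\,10^{-|i-j|}\int_0^1m_im_j\de s .
$$
Summing over $i$ and $j$, we get
\begin{equation}\label{gram}
\int\Big|\sum_I\alpha_I\nabla f_I\Big|^2\de\mu
\le\frac c{|\Lambda|}\sum_j\int_0^1m_j^2\de s
\le\frac c{P^2}\sum_I\alpha_I^2|I|^{1/2}.
\end{equation}

Now keep only the generations $j\le J$, set $t=\ell_J^{10}$, and let
$J\to\infty$ with $P$ fixed. We have $|\nabla f_I|\le c/\ell_J$ and
$|\nabla^2f_I|\le c/\ell_J^2$. It follows that
$\|f_I^t-f_I\|_\infty=O(\ell_J^4)$, and that
$$
\langle f_I,f_{I'}\rangle_t
=\int(\nabla f_I\cdot\nabla f_{I'})^t\de\mu+t\int\nabla f_I\cdot\nabla f_{I'}
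=\int\nabla f_I\cdot\nabla f_{I'}\de\mu+O(\ell_J^2).
$$
There are at most $2/\ell_J$ intervals, so the corresponding quadratic
forms differ by $O(\ell_J)\sum\alpha_I^2$. Hence, for $J$ large and after
doubling $c$, \eqref{var} holds for $f_I^t$, and the right-hand side of
\eqref{gram} bounds $\|\sum\alpha_If_I\|_t^2$. By \eqref{Tlow},
$$
T(t)\ge\frac{P^2}c\sum_I|I|=\frac{P^2J}c\ge\frac{P^2}{c'}\log(1/t),
$$
with $c'$ absolute. Thus $e(\mu)\ge P^2/c'-P/\pi$, which is positive for
$P$ large.\qed

\end{document}
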